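\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\abs}[1]{\left\lvert{#1}\right\rvert}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinfty}{\mathcal{K}_{\infty}}
\newcommand{\SR}{\mathcal{S}_{\mathcal{R}}}
\newcommand{\eps}{\varepsilon}

\title[Switched systems with contractive cycles]{Stability of switched nonlinear systems\\ with contractive cycles: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of a theorem of Kundu on input/output-to-state stability (IOSS) under all switching signals that follow a given finite directed graph and respect given minimum and maximum dwell times. As in that theorem, the subsystems are assumed to have linearly comparable IOSS-Lyapunov-like functions with linear rates. Of the two graph conditions in the theorem, we use only one consequence of the first: every cycle is contractive. A vertex potential then rescales the Lyapunov-like functions so that no admissible switch increases their value, and one integration finishes the proof. The resulting estimate is the same for all admissible switching signals.
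\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

A \emph{switched system} evolves according to one of several vector fields, its \emph{subsystems}, and a \emph{switching signal} says which one is in force at each time \cite{Liberzon}. Often only some transitions between subsystems are possible, and each visit to a subsystem must last between a shortest and a longest time. This paper concerns input/output-to-state stability (IOSS) under such restrictions. IOSS bounds the state by the sizes of the past input and output, up to a transient due to the initial condition.

M\"uller and Liberzon \cite{ML} proved IOSS under average dwell time conditions. For restricted transitions and dwell times, Kundu first constructed a single stabilizing signal \cite{Kundu18}, and later gave conditions under which \emph{every} admissible signal yields IOSS \cite[Theorem 1]{Kundu24}. The conditions refer to a graph weighted by the constants of multiple Lyapunov-like functions. They ask that closed walks be contractive, and that they stay so when certain simple walks are attached in front of them. The proof splits the infinite walk of a switching signal into contractive pieces, iterates the Lyapunov inequalities over the whole switching history, and estimates the transient and the gain separately. We know of no other proof of this theorem.

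The closest earlier criteria concern linear systems without inputs. Karabacak \cite{Karabacak} bounded stabilizing dwell times by cycle ratios of the switching graph, and Agarwal \cite{Agarwal} gave conditions on cycles that allow unstable subsystems. Both decompose the switching history into cycles and a path, and sum over the pieces.

We prove Kundu's theorem by examining just one dwell interval and one switch. The proof has two steps. The first attaches to each vertex the largest cost of a walk that ends there. The second uses this number as the starting value of an integrating factor whenever the subsystem is entered. Only contractivity of cycles is needed, so the second condition of \cite{Kundu24} can be dropped.

Both tools are known. The numbers in the first step are the potentials of shortest path theory, which go back to Gallai; see \cite[Section 8.2]{Schrijver}. Multiplying a Lyapunov function by the exponential of a clock is a standard device for hybrid systems \cite{LNT}, \cite[Section 4]{MYL}, and a related construction for stable and unstable modes appears in \cite[Section V]{ABT}. Vertex-dependent scalings and norms are also used for linear systems on graphs \cite{Agarwal,PEDJ}. Our contribution is the observation that a potential and a clock together give the theorem of \cite{Kundu24} at once. The proof invokes no result from these works.

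Sections \ref{s:prob} and \ref{s:prelims} fix the setting, and Section \ref{s:main} states the results. Section \ref{s:numex} gives an example in which the dropped condition fails. Section \ref{s:concl} concludes, and the proofs are in Section \ref{s:proofs}.

We write \(\norm{\cdot}\) for the Euclidean norm, \(\norm{\cdot}_I\) for the essential supremum norm on an interval \(I\), and \(z(t^-)\) for the left limit of \(z\) at \(t\). The classes \(\Kinfty\) and \(\KL\) have their usual meaning.

\section{Problem statement}
\label{s:prob}

The setting is that of \cite{Kundu24}. Let \(\P=\{1,\ldots,N\}\) and consider
\begin{equation}
\label{e:swsys}
    \dot x(t)=f_{\sigma(t)}(x(t),v(t)),\qquad y(t)=h_{\sigma(t)}(x(t)),\qquad x(0)=x_0,
\end{equation}
with state \(x(t)\in\R^d\), input \(v(t)\in\R^m\) and output \(y(t)\). The maps \(f_p\) are locally Lipschitz, the maps \(h_p\) are continuous, and all of them vanish at the origin. Inputs are measurable and essentially bounded, and solutions are taken in the sense of Carath\'eodory. The switching signal \(\sigma:[0,+\infty[\,\to\P\) is piecewise constant and right continuous, with switching instants \(0=\tau_0<\tau_1<\cdots\).

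The restrictions consist of a set \(E(\P)\) of ordered pairs of distinct elements of \(\P\), and of numbers \(0<\delta_p\le\Delta_p<+\infty\), \(p\in\P\).

\begin{defn}
A switching signal is \emph{admissible} if, for every \(i\ge0\),
\[
    \bigl(\sigma(\tau_i),\sigma(\tau_{i+1})\bigr)\in E(\P)
    \quad\text{and}\quad
    \delta_{\sigma(\tau_i)}\le\tau_{i+1}-\tau_i\le\Delta_{\sigma(\tau_i)}.
\]
The admissible signals form the set \(\SR\).
\end{defn}

\begin{defn}
System \eqref{e:swsys} is \emph{IOSS} under \(\sigma\) if, for some \(\alpha,\chi_1,\chi_2\in\Kinfty\) and \(\beta\in\KL\), every solution satisfies
\begin{equation}
\label{e:ioss}
    \alpha(\norm{x(t)})\le\beta(\norm{x_0},t)+\chi_1(\norm{v}_{[0,t]})+\chi_2(\norm{y}_{[0,t]})
\end{equation}
at every time \(t\ge0\) at which it is defined.
\end{defn}

As usual, \eqref{e:ioss} implies that a solution exists for all time unless its output becomes unbounded in finite time.

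\begin{prob}
\label{prob:main}
Give conditions on the subsystems and the restrictions that make \eqref{e:swsys} IOSS under each \(\sigma\in\SR\).
\end{prob}

\section{Preliminaries}
\label{s:prelims}

\subsection{The subsystems}
We keep the two standing assumptions of \cite{Kundu24}.

\begin{assump}
\label{a:flow}
There are \(\underline\alpha,\overline\alpha,\gamma_1,\gamma_2\in\Kinfty\) and, for each \(p\in\P\), a continuously differentiable function \(V_p:\R^d\to[0,+\infty[\) and a number \(\lambda_p\in\R\), such that for all \(\xi\in\R^d\) and \(\eta\in\R^m\),
\begin{gather}
    \underline\alpha(\norm{\xi})\le V_p(\xi)\le\overline\alpha(\norm{\xi}),\label{e:bounds}\\
    \langle\nabla V_p(\xi),f_p(\xi,\eta)\rangle\le-\lambda_pV_p(\xi)+\gamma_1(\norm{\eta})+\gamma_2(\norm{h_p(\xi)}).\label{e:flow}
\end{gather}
\end{assump}

\begin{assump}
\label{a:jump}
Each \((p,q)\in E(\P)\) has a constant \(\mu_{pq}\ge1\) with
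\begin{equation}
\label{e:jump}
    V_q(\xi)\le\mu_{pq}V_p(\xi),\qquad\xi\in\R^d.
\end{equation}
\end{assump}

In \cite{Kundu24}, \(\lambda_p\) is positive for the IOSS subsystems and negative for the others. Our argument treats both signs together.

\subsection{The weighted directed graph}
Let \(\G\) be the directed graph with vertices \(\P\), edges \(E(\P)\), vertex weights \(-\lambda_p\) and edge weights \(\ln\mu_{pq}\).

\begin{defn}
A \emph{walk} is a sequence \(W=p_0,\ldots,p_n\), \(n\ge0\), in which each \((p_i,p_{i+1})\) is an edge. A walk with \(n\ge1\) is
\begin{itemize}[label=\(\circ\),leftmargin=*]
    \item \emph{simple} if no vertex is repeated;
    \item \emph{closed} if \(p_n=p_0\) and this vertex does not occur in between;
    \item a \emph{cycle} if it is closed and \(p_0,\ldots,p_{n-1}\) are distinct.
\end{itemize}
\end{defn}

\begin{defn}
A walk \(W=p_0,\ldots,p_n\) is \emph{contractive} if
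\begin{equation}
\label{e:contractive}
    \sum_{i=0}^{n-1}\bigl(-\lambda_{p_i}D_i+\ln\mu_{p_ip_{i+1}}\bigr)<0
\end{equation}
for every choice of \(D_i\in[\delta_{p_i},\Delta_{p_i}]\), \(0\le i<n\).
\end{defn}

\section{Main results}
\label{s:main}

Problem \ref{prob:main} has the following answer.

\begin{theorem}
\label{t:main}
Let Assumptions \ref{a:flow} and \ref{a:jump} hold, and let every cycle of \(\G\) be contractive. Then there are constants \(\eps,M>0\) such that, for every \(\sigma\in\SR\), every solution of \eqref{e:swsys} satisfies
\begin{equation}
\label{e:main}
    \underline\alpha(\norm{x(t)})\le Me^{-\eps t}\,\overline\alpha(\norm{x_0})
    +\frac{M}{\eps}\gamma_1(\norm{v}_{[0,t]})+\frac{M}{\eps}\gamma_2(\norm{y}_{[0,t]})
\end{equation}
on its whole interval of existence. In particular, \eqref{e:swsys} is IOSS under every \(\sigma\in\SR\).
\end{theorem}

\begin{remark}
\label{r:compare}
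Theorem 1 of \cite{Kundu24} derives IOSS under every \(\sigma\in\SR\) from Assumptions \ref{a:flow} and \ref{a:jump} and two conditions:
\begin{enumerate}[label=C\arabic*),leftmargin=*]
    \item All closed walks are contractive.
    \item If \(W\) is a closed walk on a vertex \(p\), and \(W'\) is a simple walk to \(p\) from a vertex outside \(W\), then \(W'\) and \(W\) are jointly contractive. This means that their two sums in \eqref{e:contractive} always have a negative total.
\end{enumerate}
Cycles are closed walks, so C1) alone implies the hypothesis of Theorem \ref{t:main}. Hence Theorem \ref{t:main} contains that result in full.
\end{remark}

The proof replaces the condition on cycles by a condition on single edges. It finds \(\eps>0\) and a \emph{potential} \(\pi:\P\to\R\) such that
\begin{equation}
\label{e:potential}
    \pi(p)+(\eps-\lambda_p)D+\ln\mu_{pq}\le\pi(q)
    \quad\text{for all }(p,q)\in E(\P),\ D\in[\delta_p,\Delta_p].
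\end{equation}
As a by-product, we obtain a test for the hypothesis. It is not used in proving Theorem \ref{t:main}.

\begin{proposition}
\label{p:test}
The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
    \item every closed walk of \(\G\) is contractive;
    \item every cycle of \(\G\) is contractive;
    \item \eqref{e:potential} holds for some \(\eps>0\) and some \(\pi:\P\to\R\).
\end{enumerate}
\end{proposition}

Since \eqref{e:potential} is affine in \(D\), it need only be checked at \(D=\delta_p\) and \(D=\Delta_p\). This leaves \(2\abs{E(\P)}\) linear inequalities in the \(N+1\) unknowns \((\eps,\pi)\), and no walks have to be listed.

\section{Numerical example}
\label{s:numex}

The three subsystems of \cite[Section 5]{Kundu24} have \(E(\P)=\{(1,2),(1,3),(2,1),(3,1)\}\) and
\[
    \lambda_1=3.5,\quad\lambda_2=\lambda_3=-0.73,\quad\mu_{13}=2,\quad\mu_{12}=\mu_{21}=\mu_{31}=1.
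\]
There \(\delta_p=3.5\) and \(\Delta_p=4\) for all \(p\). We lower \(\delta_1\) to \(1.2\) and keep the other data. Condition C2) now fails. Indeed, the simple walk \(2,1\) and the closed walk \(1,3,1\) can have the total
\[
    0.73\cdot4-3.5\cdot1.2+\ln2+0.73\cdot4=1.64+\ln2>0.
\]
On the other hand, take \(\eps=0.1\), \(\pi(1)=3.32\) and \(\pi(2)=\pi(3)=0\). The left side of \eqref{e:potential} is at most
\begin{itemize}[label=\(\circ\),leftmargin=*]
    \item \(0.83\cdot4=3.32\) on the two edges that enter vertex \(1\);
    \item \(3.32-3.4\cdot1.2+\ln2=\ln2-0.76<0\) on the two edges that leave it.
\end{itemize}
So \eqref{e:potential} holds. By Proposition \ref{p:test} and Theorem \ref{t:main}, the system is still IOSS under all admissible signals.

\section{Concluding remarks}
\label{s:concl}

Under Assumptions \ref{a:flow} and \ref{a:jump}, contractive cycles suffice for IOSS, uniformly over the admissible switching signals. The potential carries everything that the proof needs to know about earlier switches. The criterion remains only sufficient, and it depends on the chosen functions \(V_p\). Like that of \cite{Kundu24}, it requires a subsystem with \(\lambda_p>0\) on every cycle.

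\section{Proofs of the results}
\label{s:proofs}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Step 1: the potential.} For \(\eps\ge0\), give each edge \((p,q)\) the cost
\[
    \max\bigl\{(\eps-\lambda_p)\delta_p,\ (\eps-\lambda_p)\Delta_p\bigr\}+\ln\mu_{pq},
\]
and let the cost of a walk be the sum of the costs of its edges. At \(\eps=0\) every cycle has negative cost, by \eqref{e:contractive}. There are finitely many cycles, so by continuity we can fix \(\eps>0\) for which this remains true.

A walk that repeats a vertex contains a cycle, namely the segment between a closest pair of equal vertices. Cutting out this cycle shortens the walk, keeps its last vertex and raises its cost. Only finitely many walks repeat no vertex. Hence the walks ending at \(q\), which include the one-vertex walk \(q\), have a largest cost \(\pi(q)\). Appending the edge \((p,q)\) to a walk of largest cost ending at \(p\) gives a walk ending at \(q\). This proves \eqref{e:potential}.

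\smallskip
\emph{Step 2: the integrating factor.} Fix \(\sigma\in\SR\) and a solution defined on \([0,T]\), and put \(g=\gamma_1(\norm{v}_{[0,T]})+\gamma_2(\norm{y}_{[0,T]})\). For \(t\le T\) with \(\tau_i\le t<\tau_{i+1}\) and \(p=\sigma(\tau_i)\), define
\[
    \theta(t)=\pi(p)+(\eps-\lambda_p)(t-\tau_i),\qquad
    U(t)=e^{\eps t-\theta(t)}\,V_p(x(t)).
\]
Then \(\abs{\theta(t)}\le c:=\max_{p\in\P}\bigl(\abs{\pi(p)}+\abs{\eps-\lambda_p}\Delta_p\bigr)\).

Between switches, \(U\) is absolutely continuous and the exponent \(\eps t-\theta(t)\) has slope \(\lambda_p\). So \eqref{e:flow} gives, almost everywhere,
\begin{equation}
\label{e:Uflow}
    \dot U(t)=e^{\eps t-\theta(t)}\Bigl(\frac{d}{dt}V_p(x(t))+\lambda_pV_p(x(t))\Bigr)\le e^{c+\eps t}g.
\end{equation}
At a switch from \(p\) to \(q\) at time \(\tau=\tau_{i+1}\), inequality \eqref{e:potential} with \(D=\tau_{i+1}-\tau_i\) reads \(\theta(\tau^-)+\ln\mu_{pq}\le\theta(\tau)\). Since \(x\) is continuous, \eqref{e:jump} gives
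\begin{equation}
\label{e:Ujump}
    U(\tau)\le e^{\eps\tau-\theta(\tau)}\mu_{pq}V_p(x(\tau))\le U(\tau^-).
\end{equation}
Thus \(U\) has finitely many jumps on \([0,T]\), none of them upward, and integrating \eqref{e:Uflow} yields \(U(T)\le U(0)+e^{c+\eps T}g/\eps\). Using \(\abs{\theta}\le c\) at times \(T\) and \(0\), we obtain
\[
    V_{\sigma(T)}(x(T))\le e^{c-\eps T}U(T)\le e^{2c}\Bigl(e^{-\eps T}V_{\sigma(0)}(x_0)+\frac{g}{\eps}\Bigr).
\]
By \eqref{e:bounds}, this gives \eqref{e:main} at time \(T\) with \(M=e^{2c}\). Neither \(\eps\) nor \(M\) depends on \(\sigma\), on the solution or on \(T\). Finally, \eqref{e:main} is \eqref{e:ioss} with \(\alpha=\underline\alpha\), \(\beta(r,t)=Me^{-\eps t}\overline\alpha(r)\) and \(\chi_j=M\gamma_j/\eps\), \(j=1,2\).
\end{proof}

\begin{remark}
The proof also applies when \(\gamma_2\equiv0\). In that case \eqref{e:main} excludes finite escape, and it gives input-to-state stability for all \(t\ge0\). If moreover \(v\equiv0\), it gives global asymptotic stability.
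\end{remark}

\begin{proof}[Proof of Proposition \ref{p:test}]
Cycles are closed walks, so (i) implies (ii). Step 1 above shows that (ii) implies (iii). Assume (iii), and add the inequalities \eqref{e:potential} along a closed walk \(p_0,\ldots,p_n\), with any \(D_i\in[\delta_{p_i},\Delta_{p_i}]\). The values of \(\pi\) cancel, so the sum in \eqref{e:contractive} is at most \(-\eps\sum_iD_i<0\). This is (i).
\end{proof}

\end{document}
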